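\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\oi}[2]{\left]#1,#2\right[}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\ep}{EP}

\title{Triangles determine existence for regular pseudo-monotone equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that a continuous, pseudo-monotone and regular bifunction on an open convex set has an equilibrium on every compact convex subset as soon as it has one on every triangle. Regularity is a non-degeneracy condition at the zeros of the bifunction; neither generalized convexity nor acyclicity is assumed. In finite dimension, under an additional smoothness condition on the diagonal, the associated star finite intersection property has to be tested only on three-point sets, and a bifunction passing this test behaves at each point like a variational inequality or like an optimization problem. Segments do not suffice, and neither pseudo-monotonicity nor regularity can be omitted. Consequences for mixed and quasi-equilibrium problems are derived, and two applications are given.

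\bigskip

\noindent{\bf Keywords:} Equilibrium problem, Finite intersection property, Generalized monotonicity, Helly-type theorem, Non-transitive preference

\bigskip

\noindent{\bf MSC (2020):} 47J20, 49J35, 52A35, 91B08
\end{abstract}

\section{Introduction}

Let $\Omega$ be a convex set, $f:\Omega\times\Omega\to\R$ a bifunction and $K$ a subset of $\Omega$. The \emph{equilibrium problem} of Blum and Oettli \cite{BO} asks for
\begin{align}\label{EP}
x\in K\mbox{ such that }f(x,y)\geq0\mbox{ for all }y\in K.\tag{EP}
\end{align}
It coincides with the Minty equilibrium problem of the bifunction $\hat f(x,y):=-f(y,x)$.

Existence results for \eqref{EP} come mainly from two sources. One is convexity, as in Ky Fan's inequality \cite{Fan}, its pseudo-monotone versions \cite{BS,FB} and Sonnenschein's theorem on non-transitive preferences \cite{Son}. The other is acyclicity, as in the theorems of Bergstrom \cite{Ber} and Walker \cite{Wal} and the Weierstrass theorem for bifunctions \cite{KQ}. Cotrina and Svensson \cite{CS} placed both under one condition, the \emph{star finite intersection property} (fip$^*$). For $\hat f$ it reads:
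\begin{align}\label{fip}
\mbox{for every finite non-empty }A\subset\Omega\mbox{ there is }x\in\co(A)\mbox{ with }\min_{a\in A}f(x,a)\geq0.
\end{align}
When $f$ is continuous, \eqref{fip} holds exactly when \eqref{EP} is solvable on every non-empty compact convex set.

Condition \eqref{fip} involves finite sets of every size, and so it stays close to the conclusion that it yields. The same is true of the necessary and sufficient conditions of Tian \cite{Tian} and of Nessah and Tian \cite{NT}. For Minty variational inequalities, John \cite{John} identified solvability on all compact convex sets with proper quasi-monotonicity; there the sets to be intersected are convex. Bueno, Cotrina and Garc\'ia \cite{BCG} considered intersection properties for $m$ points, and reduced the finite intersection property to $m=2$ under transitivity. Existence on all compact sets, convex or not, was characterized by Quartieri \cite{Qua}. We know of no earlier reduction of \eqref{fip} to sets of bounded size that assumes neither convexity nor acyclicity.

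The purpose of this work is to prove such a reduction. We consider continuous pseudo-monotone bifunctions on an open convex set that are \emph{regular}: near each zero of $f$, the sign of $f(x,\cdot)$ strictly decreases along some open cone of directions. Our main result, Theorem \ref{main}, states that for these bifunctions
\begin{center}
\emph{\eqref{EP} is solvable on every compact convex set if and only if it is solvable on every triangle.}
\end{center}
The dimension plays no role, and may be infinite (Corollary \ref{tvs}). Suppose in addition that $\Omega\subset\R^n$ and that $\nabla_yf$ is continuous and non-zero near the diagonal. Then it is enough to check \eqref{fip} for sets $A$ of at most three points. In this case we also show that the two classical sources of existence are locally the only ones: at each point, a bifunction satisfying \eqref{fip} behaves like a variational inequality or like an optimization problem (Theorem \ref{dichotomy}).

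The statement resembles two facts about finite sets: a tournament without $3$-cycles is transitive, and a matrix has a saddle point if all its $2\times2$ submatrices do \cite{Shapley}. The hypothesis here, however, does not exclude $3$-cycles, because the solution on a triangle need not be a vertex. Our proof combines a continuation argument along growing convex bodies with the cutting-plane idea familiar from monotone variational inequalities. Cutting and pasting of convex sets was used for quasi-concave-convex minimax equalities by Greco and Horvath \cite{GH}.

Section \ref{prelim} fixes the notation and collects some geometric facts. In Section \ref{three} we introduce regularity and the three-point property, and we derive their first consequences. Section \ref{sec-ep} contains the main results and the examples showing their sharpness. Quasi-equilibrium problems are treated in Section \ref{sec-qep}, and Section \ref{appl} is devoted to non-transitive consumers and majority voting.

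\section{Preliminaries and notations}\label{prelim}

Unless otherwise stated, $\Omega$ is a non-empty open convex subset of $\R^n$ and compact convex sets are non-empty. We write $\co(S)$ for the convex hull of $S$, $\Int(S)$ for its interior, and $\oi{x}{y}:=\{(1-t)x+ty:0<t<1\}$. Balls have positive radius. A \emph{triangle} is the convex hull of at most three points, so segments are triangles.

A \emph{convex body} is a compact convex set $K$ with non-empty interior. It is \emph{strictly convex} if $\oi xy\subset\Int(K)$ for all distinct $x,y\in K$. We call it \emph{smooth} if $K=\{g\leq0\}$ for some $g\in C^\infty(\R^n)$ with positive definite Hessian. Smooth bodies are strictly convex. Convergence of compact sets refers to the Hausdorff distance.

A bifunction $f$ is called:
\begin{itemize}
\item \emph{monotone} if $f(x,y)+f(y,x)\leq0$ for all $x,y$, and \emph{skew-symmetric} if equality always holds;
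\item \emph{pseudo-monotone} if $f(x,y)\geq0$ implies $f(y,x)\leq0$ or, equivalently, if $f(x,y)>0$ implies $f(y,x)<0$;
\item \emph{cyclically quasi-monotone} if there is no cycle $x_0,\dots,x_k,x_{k+1}=x_0$ with $f(x_i,x_{i+1})>0$ for all $i$;
\item \emph{properly quasi-monotone} if no $x$ belongs to $\co(\{y:f(y,x)>0\})$.
\end{itemize}

The solution set of \eqref{EP} is denoted by $\ep(f,K)$, and $K$ is called \emph{solvable} if this set is non-empty. A point $x$ \emph{dominates} a set $S$ if $f(x,\cdot)\geq0$ on $S$, and it \emph{strictly dominates} $S$ if $f(x,\cdot)>0$ on $S$.

\begin{lemma}\label{closed}
Let $f:\Omega\times\Omega\to\R$ be continuous.
\begin{enumerate}
\item If compact convex sets $K_j$ converge to $K\subset\Omega$ and $x_j\in\ep(f,K_j)$, then every cluster point of $(x_j)$ lies in $\ep(f,K)$.
\item If $K\subset\Omega$ is an unsolvable convex body and $B\subset\Int(K)$ is compact, then there is an unsolvable smooth body $K'\subset\Int(K)$ with $B\subset\Int(K')$.
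\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows from continuity. It shows that all convex bodies near an unsolvable one are unsolvable. For the second part, take a polytope $Q=\{\ell_1\leq0,\dots,\ell_k\leq0\}\subset\Int(K)$ close to $K$, with the $\ell_i$ affine and non-constant and $B\subset\Int(Q)$. Put $K':=\{\sum_i\exp(j\ell_i)\leq1\}$ with $j$ large.
\end{proof}

\begin{lemma}\label{geom}
Let $G$ be a convex body, $A$ a compact convex set and $w$ a point such that $[a,w]$ meets $\Int(G)$ for all $a\in A$. Put $M:=\co(G\cup A)$ and $W:=\co(G\cup\{w\})$. Then $M\cup W$ is a convex body, and $\oi xb\subset\Int(M\cup W)$ for all $x\in M\setminus G$ and $b\in W\setminus G$.
\end{lemma}
\begin{proof}
Every point of $\co(M\cup W)$ has the form $(1-\lambda)p+\lambda q$ with $p\in G$, $q\in[a,w]$ and $a\in A$. Since $[a,w]$ meets $G$, the point $q$ lies in $M$ or in $W$. This proves convexity, and it follows that $\oi aw\subset\Int(M\cup W)$. The points of $\oi xb$ have the above form with $\lambda>0$ and $q\in\oi aw$.
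\end{proof}

The one-agent case of a theorem of Shafer and Sonnenschein \cite{SS} will be needed, in Section \ref{sec-qep} only.

\begin{theorem}[Shafer--Sonnenschein]\label{ShS}
Let $C\subset\R^n$ be compact and convex, and let $K:C\tos C$ be closed and lower semicontinuous with non-empty convex values. If $P:C\tos C$ has an open graph and $x\notin\co(P(x))$ for all $x$, then there is $x\in K(x)$ with $P(x)\cap K(x)=\emptyset$.
\end{theorem}

\section{The three-point property}\label{three}

\begin{definition}\label{defs}
A bifunction $f:\Omega\times\Omega\to\R$ is said:
\begin{itemize}
\item to have the \emph{three-point property} if \eqref{fip} holds for all sets $A$ with at most three points;
\item to be \emph{regular} if, whenever $f(\bar x,\bar y)=0$, there are open neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ and a non-empty open convex cone $\Gamma$ such that, for all $x\in U$ and $y,y'\in V$,
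\begin{align}\label{reg}
\bigl(f(x,y)\leq0\mbox{ and }y'-y\in\Gamma\bigr)~\Rightarrow~f(x,y')<0;
\end{align}
\item to be \emph{diagonally smooth} if $\nabla_yf$ exists and is continuous near the diagonal, and $T(x):=\nabla_yf(x,x)\neq0$ for all $x\in\Omega$.
\end{itemize}
\end{definition}

Regularity depends only on the sign of $f$, and it makes sense in any topological vector space. It is a local relative of Mas-Colell's properness of preferences \cite{MC}.

\begin{example}\label{ex-reg}
A continuous bifunction $f$ is regular in each of the following cases.
\begin{enumerate}
\item The gradient $\nabla_yf$ is continuous near the zeros of $f$ and does not vanish at them.
\item All the functions $f(x,\cdot)$ are strictly decreasing along a fixed non-empty open convex cone.
\item Each $f(x,\cdot)$ is convex and takes a negative value. If $f(\bar x,y_0)<0$, take a narrow cone around $y_0-\bar y$.
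\end{enumerate}
Moreover, any locally Lipschitz bifunction becomes regular after adding one variable. Its \emph{lift}
\begin{align}\label{lift}
F\bigl((x,s),(y,t)\bigr):=f(x,y)+t-s
\end{align}
satisfies \eqref{reg} on $\Omega\times\R$ with $\Gamma=\{(v,\tau):\tau<-\kappa\|v\|\}$, where $\kappa$ is a local Lipschitz constant. If $f$ is monotone, so is $F$. If $f$ is of class $C^1$, then $F$ is diagonally smooth.
\end{example}

In the rest of this section, \emph{$f$ is continuous, pseudo-monotone and regular, and has the three-point property}. In particular $f(x,x)=0$ for all $x$. By regularity, if $f(x,y)\leq0$ then $y$ is a limit of points $y'$ with $f(x,y')<0$. We shall use the following consequences without comment:
\begin{itemize}
\item if $x$ dominates $S$, then $x$ strictly dominates $\Int(S)$, and so $x\notin\Int(S)$;
\item if $x$ strictly dominates $y$, then $y$ does not dominate $x$.
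\end{itemize}

The next lemma is our substitute for transitivity.

\begin{lemma}\label{tie}
Let $L\subset\Omega$ be a convex body, and let $a,b\in L$ be distinct points with $\oi ab\subset\Int(L)$. Suppose that every point of $\Int(L)$ is strictly dominated by $a$ or by $b$, and that one of the following holds:
\begin{enumerate}
\item $f(a,b)<0$;
\item $f(a,b)=0$ and $a$ dominates a neighborhood of $a$ in $L$.
\end{enumerate}
Then $b\in\ep(f,L)$. In particular, if $a\in\ep(f,L)$, $b\in L$, $f(a,b)=0$ and $\oi ab\subset\Int(L)$, then $b\in\ep(f,L)$.
\end{lemma}
\begin{proof}
By continuity it suffices to show that $f(b,c)\geq0$ for $c\in\Int(L)$. A point of $\co(\{a,b,c\})$ that dominates $\{a,b,c\}$ cannot lie in $\Int(L)$, so it equals $a$ or $b$. In the first case it is not $a$, and we are done.

In the second case choose $b_k\to b$ with $f(a,b_k)<0$, and choose $w_k\in\co(\{a,b_k,c\})$ dominating $\{a,b_k,c\}$. Then $w_k\neq a$, so $w_k=a+t_k(v_k-a)$ with $v_k\in[b_k,c]$ and $0<t_k\leq1$. Along a subsequence, $v_k\to v\in[b,c]$ and $w_k\to w$. By the first paragraph, $w\in\{a,b\}$.

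Suppose that $w=a$. Since $a$ dominates a neighborhood of itself in $L$, we have $a\notin\Int(L)$. Hence $v\neq a$ and $t_k\to0$. The point $(a+v)/2$ lies in $\Int(L)$, and therefore so do $(a+v_k)/2$ and $w_k$ for large $k$. As $w_k\to a$, the point $a$ strictly dominates $w_k$ for large $k$. This is impossible, because $w_k$ dominates $a$. Thus $w=b$ and $f(b,c)\geq0$.
\end{proof}

It follows that solvable sets can be glued together.

\begin{lemma}\label{glue}
Let $L\subset\Omega$ be a strictly convex body, and let $L_1,L_2$ be solvable compact convex subsets of $L$ whose interiors relative to $L$ cover $L$. Then $L$ is solvable.
\end{lemma}
\begin{proof}
Take $a_i\in\ep(f,L_i)$; we may assume that $a_1\neq a_2$. Every point of $\Int(L)$ lies in some $\Int(L_i)$, and is then strictly dominated by $a_i$. So Lemma \ref{tie} gives the result, unless $f(a_1,a_2)=f(a_2,a_1)=0$ and $a_1$ is not interior to $L_1$ relative to $L$. In that case $L_2$ coincides with $L$ near $a_1$, whence $\oi{a_1}{a_2}\subset\Int(L_2)$. Lemma \ref{tie}, applied in $L_2$, shows that $a_1$ dominates $L_2$, and therefore $L$.
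\end{proof}

New solutions can also be produced by enlarging a dominated set until a tie occurs.

\begin{lemma}\label{contact}
Let $G,A,w,W$ be as in Lemma \ref{geom} and contained in $\Omega$. Fix $m\in\Int(G)$ and put
\[
M_\tau:=\co\bigl(G\cup(m+\tau(A-m))\bigr),\qquad 0\leq\tau\leq1.
\]
Suppose that $b\in W$ dominates $W$ and strictly dominates $G$, but does not strictly dominate $M_1$. Then there are $\tau\in\left]0,1\right]$ and $x\in M_\tau\setminus\{b\}$ such that $L:=M_\tau\cup W$ is a convex body, $\oi xb\subset\Int(L)$ and $x,b\in\ep(f,L)$.
\end{lemma}
\begin{proof}
The points $a$ for which $[a,w]$ meets $\Int(G)$ form a convex set containing $A$ and $m$. Hence Lemma \ref{geom} applies to each set $m+\tau(A-m)$. The function $\tau\mapsto\min_{M_\tau}f(b,\cdot)$ is continuous, positive at $0$ and non-positive at $1$. Let $\tau$ be a zero of it, and let $x\in M_\tau$ satisfy $f(b,x)=0$. Then $b\in\ep(f,L)$ and $x,b\notin G$, so $\oi xb\subset\Int(L)$. Since $b\notin\Int(L)$, we have $x\neq b$, and Lemma \ref{tie} gives $x\in\ep(f,L)$.
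\end{proof}

We close this section with two consequences of smoothness.

\begin{lemma}\label{smooth}
Assume that $f$ is diagonally smooth.
\begin{enumerate}
\item If $x,a\in\Omega$ and $\langle T(x),a-x\rangle>0$, then there is a closed ball $G$, centered at a point of $\oi xa$, such that $x$ dominates $\co(G\cup\{x\})$ and strictly dominates $G$.
\item Let $L\subset\Omega$ be a convex body, $b\in\ep(f,L)$, and $G\subset\Int(L)$ a compact set. Then $b$ has a neighborhood $U$ such that
\[
f(x,y+t(p-y))>0
\]
whenever $x,y\in U$, $f(x,y)\geq0$, $p\in G$ and $0<t\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows from the differentiability of $f(x,\cdot)$ at $x$. In the second part, $\langle T(b),\cdot-b\rangle$ is non-negative on $L$, hence positive on $G$. So there are $t_0\in\oi01$ and $U$ such that $t\mapsto f(x,y+t(p-y))$ has a positive derivative on $[0,t_0]$ for all $x,y\in U$ and $p\in G$. On $[t_0,1]$ this function is positive when $x=y=b$. By compactness it remains positive for all $x,y\in U$ if $U$ is small enough.
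\end{proof}

\section{Equilibrium problems}\label{sec-ep}

\begin{theorem}\label{main}
Let $\Omega\subset\R^n$ be open and convex, and let $f:\Omega\times\Omega\to\R$ be continuous, pseudo-monotone and regular. The following assertions are equivalent:
\begin{enumerate}
\item[(a)] $\ep(f,\Delta)\neq\emptyset$ for every triangle $\Delta\subset\Omega$;
\item[(b)] $\ep(f,K)\neq\emptyset$ for every compact convex set $K\subset\Omega$;
\item[(c)] $\hat f$ has the fip$^*$ on $\Omega$, that is, \eqref{fip} holds.
\end{enumerate}
If $f$ is also diagonally smooth, they are equivalent to:
\begin{enumerate}
\item[(d)] $f$ has the three-point property.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. In all of them $f$ is as in the theorem, and we assume that
\begin{align}\label{H}
\mbox{either (a) holds, or $f$ is diagonally smooth and (d) holds.}\tag{H}
\end{align}
In both cases Section \ref{three} applies. We also assume in the lemmas that \emph{a single cone $\Gamma$ satisfies \eqref{reg} on the whole of $\Omega$}; the theorem will be reduced to this case. Then
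\begin{align}\label{cone}
\mbox{a point dominating $S$ strictly dominates $(S-\Gamma)\cap\Omega$.}
\end{align}
We fix a vector $e\in\Gamma$. The first lemma provides solvable sets of full dimension.

\begin{lemma}\label{seed}
Every open ball $V\subset\Omega$ contains a solvable closed ball.
\end{lemma}
\begin{proof}
Fix $x\in V$ and consider the non-empty open set $P:=\{y\in V:f(x,y)<0\}$. If $x\notin\co(P)$, then $P$ misses a closed half-space having $x$ on its boundary. Any small ball in this half-space that contains $x$ is solvable. So assume that $x\in\co(P)$.

We claim that there are distinct points $a,b\in V$ and a closed ball $G\subset V$, centered at some $m\in\oi ab$, such that $f(b,a)\leq0$, $b$ dominates $\co(G\cup\{b\})$ and $b$ strictly dominates $G$. Granting this, apply Lemma \ref{contact} with $w=b$ and with a small closed ball $A\subset V$ centered at $a$. We obtain a solution on some $M_\tau\subset V$ with $\tau>0$. It belongs to one of the balls $(1-\lambda)G+\lambda(m+\tau(A-m))$, $0\leq\lambda\leq1$, whose union is $M_\tau$. That ball is solvable.

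Suppose first that $f$ is diagonally smooth. Since $P$ is open and $x\in\co(P)$, some $a\in P$ satisfies $\langle T(x),a-x\rangle>0$. The claim follows from Lemma \ref{smooth} with $b=x$.

Suppose now that (a) holds. The cone $\bigcup_{t>0}t(P-x)$ does not contain $0$ but its convex hull does, so this cone is not closed under addition. Hence there are $y_1,y_2\in P$ and $y=\lambda_1y_1+\lambda_2y_2$, with $\lambda_i>0$ and $\lambda_1+\lambda_2=1$, such that $x$ dominates $[x,y]$. Take $\varepsilon>0$ so small that
\[
y':=y-\varepsilon e\in V\quad\mbox{and}\quad y_i':=y_i-2\varepsilon e\in P\quad(i=1,2).
\]
By \eqref{cone}, $x$ strictly dominates $[x,y']\setminus\{x\}$. Let $z_i$ be a solution on the triangle $\co(\{x,y',y_i'\})$. It dominates both $x$ and $y_i'$, so $z_i\notin[x,y']$. Thus $z_i=(1-\gamma_i)p_i+\gamma_iy_i'$ with $p_i\in[x,y']$ and $\gamma_i>0$. Choose $c>0$ such that the numbers $\mu_i:=c\lambda_i/\gamma_i$ have sum $1$. Then
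\[
m:=\mu_1z_1+\mu_2z_2=q-c\varepsilon e,\quad\mbox{where}\quad q:=cy'+\sum_{i=1}^2\mu_i(1-\gamma_i)p_i\in[x,y'].
\]
Both $z_1$ and $z_2$ dominate $q$, so by \eqref{cone}
\begin{align}\label{valley}
f(z_1,m)>0,\qquad f(z_2,m)>0,\qquad m\in\oi{z_1}{z_2}.
\end{align}
In particular $z_1\neq z_2$. By pseudo-monotonicity we can name these points $a,b$ so that $f(b,a)\leq0$. Let $G\subset(q-\Gamma)\cap V$ be a closed ball centered at $m$. The point $b$ dominates $[b,q]$, and both $G$ and $\co(G\cup\{b\})\setminus\{b\}$ lie in $[b,q]-\Gamma$. The claim now follows from \eqref{cone}.
\end{proof}

A \emph{cut} is a pair $(z,\nu)$, with $z\in\Omega$ and $\|\nu\|=1$, such that $z$ dominates $\{y\in\Omega:\langle\nu,y-z\rangle\geq0\}$. Since $f(z,z+te)<0$ for small $t>0$, every cut satisfies
\begin{align}\label{nue}
\langle\nu,e\rangle<0.
\end{align}
The second lemma says that, near a solution which does not give a cut, solvability survives perturbations of the constraint set.

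\begin{lemma}\label{stable}
Let $K\subset\Omega$ be a smooth body, $z\in\ep(f,K)$, and $\nu$ the inner unit normal of $K$ at $z$. If $(z,\nu)$ is not a cut, then there is an open ball $N$ centered at $z$ with the following property: every convex body $\tilde K$ close enough to $K$ has a solvable compact convex subset containing $\tilde K\cap N$.
\end{lemma}
\begin{proof}
\emph{Step 1: a second solution.} Write $K=\{g\leq0\}$. As $(z,\nu)$ is not a cut and $f$ is continuous, there is $y\in\Omega$ with $f(z,y)<0$ and $\langle\nabla g(z),y-z\rangle<0$. The sets $\co(K\cup\{y\})$ and $K$ coincide near $z$. Indeed, if $p\notin K$ is close to $z$, then $\langle\nabla g(p),\cdot-p\rangle$ is negative on $K$ and at $y$, so $p\notin\co(K\cup\{y\})$.

Put $L_t:=\co(K\cup\{z+t(y-z)\})$ for $0\leq t\leq 1$. Let $t^*<1$ be the largest $t$ such that $z$ dominates $L_t$, and set $L:=L_{t^*}$. For $t>t^*$, the set $L_t$ contains a point at which $f(z,\cdot)<0$. These points lie outside $K$, hence outside a fixed neighborhood of $z$. Letting $t\downarrow t^*$, we obtain $b_0\in L\setminus\{z\}$ with $f(z,b_0)=0$. Near $z$ the segment $\oi z{b_0}$ lies in $K$, and thus in $\Int(K)$ by strict convexity. Therefore $\oi z{b_0}\subset\Int(L)$, and $b_0\in\ep(f,L)$ by Lemma \ref{tie}.

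\emph{Step 2: a family of segments.} Fix $m\in\oi z{b_0}\cap\Int(K)$ and $m'\in(m+\Gamma)\cap\Int(K)$. Take a closed ball $B\subset(m'-\Gamma)\cap\Int(K)$ with center $m$ and radius $r$, and let $N$ be the open ball with center $z$ and radius $r/2$. Define
\[
G:=\co(B\cup\{m'\}),\quad w_s:=b_0+se,\quad I_s:=[m',w_s],\quad W_s:=\co(G\cup\{w_s\}).
\]
The sets $G$ and $I_0\setminus\{b_0\}$ lie in $\Int(L)$, so $b_0$ strictly dominates them. In particular $\ep(f,I_0)=\{b_0\}$. We can choose $\sigma>0$, with $\sigma\|e\|<r/2$, such that for $|s|\leq\sigma$ we have $w_s\in\Omega$ and
\begin{align}\label{seg}
\ep(f,I_s)\neq\emptyset,\mbox{ and each of its points strictly dominates $G$ and dominates $W_s$.}
\end{align}
Indeed, $I_s$ is solvable by (a), or else $w_s\in\ep(f,I_s)$ for small $s$ by the second part of Lemma \ref{smooth}. By Lemma \ref{closed}, the solutions tend to $b_0$ as $s\to0$, so they strictly dominate $G$ for small $s$. They dominate $W_s$ by \eqref{cone}, since $W_s\subset I_s\cup(I_s-\Gamma)$.

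We now examine the two extreme segments. The point $z$ dominates $I_0$ and strictly dominates $m'$, so it strictly dominates $I_{-\sigma}$ by \eqref{cone}. Hence $f(\cdot,z)<0$ on $I_{-\sigma}$. On the other hand, $b_0$ dominates $K$, so $f(\cdot,b_0)\leq0$ on $K$, and $f(\cdot,w_\sigma)<0$ on $K$ by \eqref{reg}. By compactness, every convex body $\tilde K$ close enough to $K$ satisfies $G\subset\tilde K\subset\Omega$ and
\begin{align}\label{ends}
\mbox{no point of $I_{-\sigma}$ dominates $\tilde K\cap N$, and no point of $\tilde K$ dominates $I_\sigma$.}
\end{align}

\emph{Step 3: connectedness.} Fix such a body $\tilde K$ and put $A:=\tilde K\cap\overline N$. For $a\in A$ and $|s|\leq\sigma$, the segment $[a,w_s]$ passes within distance $r/2$ of $m$, so it meets $\Int(G)$. Let $M_\tau\subset\tilde K$ be the increasing family of Lemma \ref{contact}. We shall prove that $M_1$ is solvable. If it is not, Lemma \ref{closed} gives $\tau_0\in\oi01$ such that $M_\tau$ is unsolvable for all $\tau\in[\tau_0,1]$. Consider the closed sets
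\begin{align*}
S_0&:=\{s\in[-\sigma,\sigma]:\mbox{some point of $M_{\tau_0}$ dominates $I_s$}\},\\
S_1&:=\{s\in[-\sigma,\sigma]:\mbox{some point of $\ep(f,I_s)$ dominates $M_1$}\}.
\end{align*}

They cover $[-\sigma,\sigma]$. Indeed, let $s\notin S_1$ and $b\in\ep(f,I_s)$. By \eqref{seg} and Lemma \ref{contact}, some point of some $M_\tau$ dominates $M_\tau\cup W_s$. Then $M_\tau$ is solvable, so $\tau<\tau_0$ and $s\in S_0$.

They are disjoint. Indeed, if $b\in\ep(f,I_s)$ dominates $M_1$, then it strictly dominates $G\cup\Int(M_1)$, which contains $M_{\tau_0}$. So no point of $M_{\tau_0}$ dominates $b$.

Finally, $-\sigma\notin S_1$ and $\sigma\notin S_0$ by \eqref{ends}. This contradicts the connectedness of $[-\sigma,\sigma]$.
\end{proof}

The third lemma lets a solvable ball grow inside an unsolvable body. The growth can only be stopped by a cut.

\begin{lemma}\label{cut}
Let $K\subset\Omega$ be an unsolvable convex body and $V\subset K$ an open ball. Then there is a cut $(z,\nu)$, with $z\in\Int(K)$, such that
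\[
K^-:=\{y\in K:\langle\nu,y-z\rangle\leq0\}
\]
is an unsolvable convex body that does not contain $V$.
\end{lemma}
\begin{proof}
By Lemmas \ref{seed} and \ref{closed}, there are a solvable ball $B=\{g_0\leq0\}\subset V$ and an unsolvable smooth body $K'=\{g_1\leq0\}\subset\Int(K)$ with $B\subset\Int(K')$. Here $g_0$ and $g_1$ have positive definite Hessians. For a function or a constant $\theta$ with values in $[0,1]$, put
\[
K[\theta]:=\{(1-\theta)g_0+\theta g_1\leq0\}.
\]
These sets lie between $B$ and $K'$. They increase with $\theta$, because $g_1\leq0<g_0$ on $K'\setminus B$. For constants $t$, the sets $K[t]$ are smooth bodies depending continuously on $t$. Let $t_0<1$ be the largest $t$ for which $K[t]$ is solvable, and let $E$ be the compact set $\ep(f,K[t_0])$.

We claim that some $z\in E$ forms a cut with the inner unit normal $\nu$ of $K[t_0]$ at $z$. Suppose not, and cover $E$ by finitely many balls $N_1,\dots,N_k$ given by Lemma \ref{stable}. Take a smooth partition of unity $\psi_0,\dots,\psi_k$ on $\R^n$ with $E\cap\supp\psi_0=\emptyset$ and $\supp\psi_i\subset N_i$ for $i\geq1$. For small $\varepsilon>0$ define
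\[
D_i:=K[t_0+\varepsilon(\psi_0+\dots+\psi_i)],\qquad i=0,\dots,k.
\]
The defining functions still have positive definite Hessians on $K'$. Hence the $D_i$ are strictly convex bodies, and
\[
K[t_0]\subset D_0\subset\dots\subset D_k=K[t_0+\varepsilon].
\]
By Lemma \ref{tie}, any fixed point of $E$ strictly dominates $K[t_0]\setminus E$. It therefore strictly dominates $K[t_0+\varepsilon]\cap\supp\psi_0$ when $\varepsilon$ is small. Since $D_0$ and $K[t_0]$ agree outside $\supp\psi_0$, the body $D_0$ is solvable.

For $i\geq1$ and $\varepsilon$ small, Lemma \ref{stable} gives a solvable compact convex subset of $D_i$ containing $D_i\cap N_i$. Moreover, $D_{i-1}$ contains $D_i\setminus\supp\psi_i$. By Lemma \ref{glue} and induction, all the $D_i$ are solvable. For $i=k$ this contradicts the choice of $t_0$, and the claim is proved.

The cut $(z,\nu)$ so obtained has $z\in\Int(K)$ and $\langle\nu,\cdot-z\rangle\geq0$ on $B$. Thus $K^-$ is a convex body not containing $V$. Suppose that $a\in\ep(f,K^-)$, and let $y\in\Int(K)$. If $\langle\nu,y-z\rangle>0$, then $z$ strictly dominates $y$. Otherwise $y+te\in K^-$ for small $t>0$ by \eqref{nue}, and $a$ strictly dominates $y$ by \eqref{cone}. In particular $f(a,z)>0$, so $f(z,a)<0$. Lemma \ref{tie} yields $a\in\ep(f,K)$, a contradiction.
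\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (b) implies (a), (c) and (d). If (c) holds, then the closed sets $\{x\in K:f(x,y)\geq0\}$, $y\in K$, have the finite intersection property, and (b) follows. It remains to prove (b) under \eqref{H}. Suppose that it fails.

\emph{Step 1: localization.} A small closed neighborhood of an unsolvable compact convex set is unsolvable. So, by Lemma \ref{closed}, there is an unsolvable smooth body $L\subset\Omega$. Choose a coordinate whose range on $L$ is longest. Let $L_1$ and $L_2$ be the parts of $L$ on which this coordinate lies in the lower and in the upper two thirds of its range. By Lemma \ref{glue} one of these bodies is unsolvable, and it contains an unsolvable smooth body.

Repeating the construction, we get nested unsolvable smooth bodies that shrink to a point $\bar y\in\Omega$. Since $f(\bar y,\bar y)=0$, a single cone satisfies \eqref{reg} on some open ball around $\bar y$. We replace $\Omega$ by this ball. Then Lemma \ref{cut} is available, and $\Omega$ contains an unsolvable smooth body $K$.

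\emph{Step 2: cutting.} Let $V_0,V_1,\dots$ be the open balls with rational centers and radii, and put $K_0:=K$. If $V_j\not\subset K_j$, put $K_{j+1}:=K_j$. Otherwise apply Lemma \ref{cut} to $K_j$ and $V_j$, and put $K_{j+1}:=K_j^-$. The set $K_\infty:=\bigcap_jK_j$ contains no $V_j$, so its interior is empty.

Let $\mathcal C$ be the closure of the set of cuts that were used. It is non-empty and compact, and by continuity its elements are cuts. Moreover,
\[
K_\infty=\{y\in K:\langle\nu,y-z\rangle\leq0\mbox{ for all }(z,\nu)\in\mathcal C\}.
\]
As this set has empty interior, $\max_{(z,\nu)\in\mathcal C}\langle\nu,y-z\rangle\geq0$ for all $y\in K$. Apply von Neumann's minimax theorem to $K$ and the compact convex hull of the affine functions $\langle\nu,\cdot-z\rangle$. We find distinct cuts $(z_i,\nu_i)\in\mathcal C$ and numbers $\lambda_i>0$, $1\leq i\leq k$, such that
\[
\ell:=\sum_{i=1}^k\lambda_i\ell_i\geq0\mbox{ on }K,\quad\mbox{where }\ell_i:=\langle\nu_i,\cdot-z_i\rangle.
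\]
By \eqref{nue}, $\ell$ is not constant. Since $K$ is strictly convex, $\ell$ has at most one zero in $K$.

\emph{Step 3: the points $z_i$ coincide.} List first those cuts that were used in the construction, in their order of appearance, and then the others. Each of the others is a limit of cuts used at stages tending to infinity, so its point lies in $K_\infty$. With this numbering,
\begin{align}\label{order}
\ell_j(z_i)\leq0\quad\mbox{whenever }j\leq i.
\end{align}
Put $\bar x:=z_k$. From \eqref{order} and $\ell(\bar x)\geq0$ we get $\ell_j(\bar x)=0$ for all $j$. Hence $\bar x$ is the zero of $\ell$ in $K$, and every $z_j$ dominates $\bar x$.

Suppose that $z_j=\bar x$ for all $j>i$. If $\ell_j(z_i)>0$ for some $j>i$, then $\bar x$ strictly dominates $z_i$, which is impossible. Together with \eqref{order}, this gives $\ell(z_i)\leq0$, so $z_i=\bar x$. By descending induction, $z_i=\bar x$ for all $i$.

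Finally, each $y\in K$ satisfies $\ell_i(y)\geq0$ for some $i$, and is therefore dominated by $z_i=\bar x$. Thus $\bar x\in\ep(f,K)$, a contradiction.
\end{proof}

Since the criterion does not involve the dimension, it extends to infinite-dimensional spaces.

\begin{corollary}\label{tvs}
Let $\Omega$ be an open convex subset of a Hausdorff topological vector space, and let $f:\Omega\times\Omega\to\R$ be continuous, pseudo-monotone and regular. Then assertions (a), (b) and (c) of Theorem \ref{main} are equivalent.
\end{corollary}
\begin{proof}
Only the implication from (a) to (c) needs a proof. Let $A\subset\Omega$ be finite and non-empty. Cover the compact set of zeros of $f$ in $\co(A)\times\co(A)$ by finitely many sets $U_i\times V_i$ from Definition \ref{defs}, and choose a vector $e_i$ in each corresponding cone. Let $Y$ be the linear span of $A$ and the $e_i$. If $\Omega'$ is a small open convex neighborhood of $\co(A)$ in $Y$, then the sets $U_i\times V_i$ cover all zeros of $f$ in $\Omega'\times\Omega'$. So $f$ is regular on $\Omega'$, and Theorem \ref{main} applies.
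\end{proof}

For monotone bifunctions we obtain an existence result for the mixed problem studied in \cite{FB}, with no convexity assumption on $f$.

\begin{corollary}\label{mixed}
Let $C$ be a compact convex subset of a Hausdorff topological vector space, not contained in a line. Let $f:C\times C\to\R$ be monotone, upper semicontinuous in its first argument, and Lipschitz on $Q\times Q$ for every polytope $Q\subset C$. Assume that the problem
\begin{align}\label{mix}
\mbox{find $x\in K$ such that }f(x,y)+h(y)\geq h(x)\mbox{ for all }y\in K
\end{align}
has a solution whenever $K\subset C$ is a triangle and $h$ is affine on $K$. Then it has a solution for $K=C$ and every proper, convex and lower semicontinuous $h:C\to\R\cup\{+\infty\}$.
\end{corollary}
\begin{proof}
Let $A\subset\dom(h)$ be finite and non-empty, and let $Q\subset C$ be a polytope of dimension at least two containing $A$. Let $\Omega$ be the product of the relative interior of $Q$ with $\R$. The lift \eqref{lift} is monotone and regular on $\Omega$. By hypothesis, a triangle in $\Omega$ is solvable if its projection on $Q$ is two-dimensional. By Lemma \ref{closed}, all triangles in $\Omega$ are solvable.

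By Theorem \ref{main} and continuity, all compact convex subsets of $Q\times\R$ are solvable for the lift. A solution $(x,s)$ on $\co(\{(a,h(a)):a\in A\})$ satisfies $f(x,a)+h(a)\geq s\geq h(x)$ for all $a\in A$. Hence the closed sets $\{x\in C:f(x,a)+h(a)\geq h(x)\}$, $a\in\dom(h)$, have the finite intersection property.
\end{proof}

We now describe the local structure of the diagonally smooth bifunctions that pass the three-point test.

\begin{theorem}\label{dichotomy}
Let $\Omega\subset\R^n$ be open and convex. Let $f:\Omega\times\Omega\to\R$ be continuous, pseudo-monotone, regular and diagonally smooth, with the three-point property. Then at each $z\in\Omega$ at least one of the following holds:
\begin{enumerate}
\item for every convex set $K\subset\Omega$ containing $z$, we have $z\in\ep(f,K)$ if and only if $\langle T(z),y-z\rangle\geq0$ for all $y\in K$;
\item there are a neighborhood $U$ of $z$ and a continuous function $u:U\to\R$ such that $\ep(f,K)=\argmin_Ku$ for every compact convex set $K\subset U$.
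\end{enumerate}
\end{theorem}
\begin{proof}
The ``only if'' part of the first assertion always holds. If that assertion fails, there is thus $a\in\Omega$ with $f(z,a)<0$ and, after a small perturbation, $\langle T(z),a-z\rangle>0$. Apply the first part of Lemma \ref{smooth}, and then Lemma \ref{contact} with $A=\{a\}$ and with $w=z$ as the dominating point. We obtain a convex body $L$ and a point $b\neq z$ such that $z,b\in\ep(f,L)$ and $\oi zb\subset\Int(L)$. In particular $f(z,b)=0$.

Let $G\subset\Int(L)$ be a closed ball centered at $(z+b)/2$, and write $G_y:=\co(G\cup\{y\})$. Choose open balls $U\ni z$ and $V\ni b$ on which the second part of Lemma \ref{smooth} holds. We take them so small that, for $y\in U$ and $w\in V$, the segment $[y,w]$ meets $\Int(G)$, $y\notin G_w$ and $w\notin G_y$. By Lemma \ref{geom}, $G_y\cup G_w$ is a convex body whose interior contains $\oi yw$. The point $y$ strictly dominates $G_y\setminus\{y\}$, and $w$ strictly dominates $G_w\setminus\{w\}$. Each of them dominates a neighborhood of itself in $G_y\cup G_w$, so neither is interior to this body. Lemma \ref{tie} and pseudo-monotonicity give
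\begin{align}\label{equiv}
\begin{split}
f(y,w)\leq0&~\Leftrightarrow~w\mbox{ dominates }G_y\cup G_w,\\
f(w,y)\leq0&~\Leftrightarrow~y\mbox{ dominates }G_y\cup G_w.
\end{split}
\end{align}

Let $e$ belong to the cone given by regularity at $(z,b)$. Take $\sigma>0$ small, so that $b\pm\sigma e\in V$, and then shrink $U$. By \eqref{reg}, for each $y\in U$ the function $s\mapsto f(y,b+se)$ has exactly one zero $s(y)$ in $[-\sigma,\sigma]$, and it is positive before this zero and negative after it. By uniqueness, $s(\cdot)$ is continuous. We put $u:=-s$.

Let $K\subset U$ be compact and convex, let $x\in K$, and put $w:=b+s(x)e$. Since $f(x,w)=0$, we have $f(w,x)\leq0$. By \eqref{equiv}, both $x$ and $w$ dominate $G_x\cup G_w$, and $f(w,x)=0$. The set $L':=G_w\cup\bigcup_{y\in K}G_y$ is a convex body by Lemma \ref{geom}. Now
\begin{align*}
x\in\argmin_Ku&~\Leftrightarrow~f(y,w)\leq0\mbox{ for all }y\in K~\Leftrightarrow~w\in\ep(f,L')\\
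&~\Leftrightarrow~x\in\ep(f,L')~\Leftrightarrow~x\in\ep(f,K).
\end{align*}
The last three equivalences follow from \eqref{equiv}, Lemma \ref{tie} and the second part of Lemma \ref{smooth}, respectively.
\end{proof}

The class described by Theorem \ref{main} is larger than the union of the two classical ones.

\begin{example}
On $\R^2$ consider the monotone map $S(x):=(x_1,x_2+\max\{x_1,0\})$. Let $\psi\geq0$ be a Lipschitz function on $\R$, vanishing on $[0,+\infty[$, such that $t^2/2+\psi(t)$ is not convex on $]-\infty,0[$. Put
\[
f(x,y):=\int_0^1\langle S(x+t(y-x)),y-x\rangle\,dt+\psi(y_1)-\psi(x_1).
\]
We check that \eqref{mix} has a solution for every triangle $K$ and $h=-\langle p,\cdot\rangle$. Let $\bar x$ solve the variational inequality of $S-p$ on $K$. If $\bar x_1\geq0$, then $\bar x$ solves \eqref{mix}. Otherwise let $a$ minimize $\|x\|^2/2+\psi(x_1)-\langle p,x\rangle$ on $K\cap\{x_1\leq0\}$. Only the points $y\in K$ with $y_1>0$ remain to be compared with $a$. For such $y$ we need $q(1)\geq\psi(a_1)$, where
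\[
q(t):=\int_0^t\langle S(a+s(y-a))-p,y-a\rangle\,ds
\]
is convex and $q(0)=0$. If $a_1<0$, then $q\geq\psi(a_1)\geq0$ where the segment crosses $\{x_1=0\}$, and convexity concludes. If $a_1=0$, then $\langle S(a)-p,\cdot-a\rangle$ is non-negative on $K\cap\{x_1=0\}$ and non-positive at $\bar x$. It is thus non-negative at $y$, and $q(1)\geq0$.

As in the proof of Corollary \ref{mixed}, the lift $F$ satisfies (a)--(c) on $\R^3$. However, $\hat F$ is not properly quasi-monotone, by the choice of $\psi$. Nor is it cyclically quasi-monotone, since $S$ has non-zero circulation around the non-degenerate triangles in $\{x_1>0\}$.
\end{example}

The next three examples show that triangles cannot be replaced by segments, and that without pseudo-monotonicity or regularity no fixed number of vertices is enough.

\begin{example}
Let $f(x,y):=\|x\|^2-\|y\|^2+x_1y_2-x_2y_1$ on $\R^2$. Its lift is skew-symmetric, regular and diagonally smooth. On each line of $\R^3$ it is the increment of a continuous function, so all segments are solvable. Consider an equilateral triangle inscribed in the unit circle of $\R^2\times\{0\}$. A solution $x$ would minimize the strictly concave function $f(x,\cdot)$, and so would be a vertex. But $f(x,y)<0$ when $y$ is the next vertex clockwise.
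\end{example}

\begin{example}
Fix $k\geq3$ and let $R$ be the rotation of $\R^2$ by the angle $\pi/k$. By a result of Asplund \cite{Asp}, see also \cite{Bartz}, $\sum_i\langle Rx_i,x_{i+1}-x_i\rangle\leq0$ for every cycle of at most $k$ points. The lift $F$ of
\[
f(x,y):=\|x\|^2-\|y\|^2-\langle Rx,y-x\rangle
\]
is regular and diagonally smooth, and its sums over such cycles are non-negative. So among any $k$ points there is one that dominates them all. By concavity of $F$ in its second argument, that point dominates their convex hull. Thus all polytopes with at most $k$ vertices are solvable. A regular $(k+1)$-gon inscribed in the unit circle of $\R^2\times\{0\}$ is not. A solution would again be a vertex $x$, whereas the next vertex $y$ counterclockwise gives
\[
f(x,y)=\cos\frac\pi k-\cos\Bigl(\frac{2\pi}{k+1}-\frac\pi k\Bigr)<0.
\]
\end{example}

\begin{example}\label{ex-nonreg}
Fix $k\geq3$ and affinely independent points $v_0,\dots,v_k\in\R^k$, with indices taken modulo $k+1$. Choose $r>0$ so small that the open balls $B(v_i,2r)$ are disjoint and no hyperplane meets all of them. Let $d$ be the distance to $\{v_0,\dots,v_k\}$. The open set
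\[
O:=\{(x,y):d(x)>\max\{r,d(y)\}\}\cup\bigcup_i B(v_i,2r)\times B(v_{i+1},r)
\]
never contains both $(x,y)$ and $(y,x)$. If $\rho$ is the distance to the complement of $O$, then
\begin{align}\label{rep}
f(x,y):=\rho(y,x)-\rho(x,y)
\end{align}
is Lipschitz, skew-symmetric, and negative exactly on $O$.

Every compact convex set $K$ of dimension less than $k$ is solvable. If $K$ meets no ball $B(v_i,r)$, a minimizer of $d$ on $K$ is a solution. Otherwise $K$ meets some $B(v_i,r)$ and misses $B(v_{i+1},r)$, and any point of $K\cap B(v_i,r)$ is a solution. The simplex $\co(\{v_0,\dots,v_k\})$ is unsolvable, since for each $x$ there is $i$ with $(x,v_i)\in O$.
\end{example}

\begin{remark}
We do not know whether (d) implies (b) in Theorem \ref{main} without diagonal smoothness.
\end{remark}

\section{Quasi-equilibrium problems}\label{sec-qep}

Let $C\subset\Omega$ be compact and convex. We call a map $K:C\tos C$ \emph{admissible} if it is closed and lower semicontinuous with non-empty convex values. The associated quasi-equilibrium problem asks for
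\begin{align}\label{QEP}
x\in K(x)\mbox{ such that }f(x,y)\geq0\mbox{ for all }y\in K(x).\tag{QEP}
\end{align}
The existence theorem for \eqref{QEP} in \cite{CS} adds a convexity assumption to the fip$^*$. In our setting triangles again decide the question, and they force a form of convexity.

\begin{theorem}\label{qep}
Let $\Omega\subset\R^n$ be open and convex, and let $f:\Omega\times\Omega\to\R$ be continuous, pseudo-monotone and regular. The following assertions are equivalent:
\begin{enumerate}
\item \eqref{QEP} has a solution for every admissible map on a triangle $C\subset\Omega$;
\item $\hat f$ is properly quasi-monotone on $\Omega$;
\item \eqref{QEP} has a solution for every admissible map on a compact convex set $C\subset\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $P(x):=\{y\in\Omega:f(x,y)<0\}$. The second assertion says that $x\notin\co(P(x))$ for all $x$. It implies the third by Theorem \ref{ShS}, and the third contains the first.

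Assume the first assertion. We show that there are no points $a,b,m$ with
\begin{align}\label{novalley}
m\in\oi ab\quad\mbox{and}\quad a,b\in P(m).
\end{align}
Otherwise, identify $C:=[a,b]$ with a real interval so that $a<m=0<b$. Take a small $\delta>0$ such that $a,b\in P(t)$ for $|t|\leq\delta$. With $\chi$ the projection of $\R$ onto $[0,1]$, the map
\[
K(t):=\bigl[a\,\chi(1+t/\delta),\;b\,\chi(1-t/\delta)\bigr]
\]
is admissible. If $|t|>\delta$ then $t\notin K(t)$, and if $|t|\leq\delta$ then $K(t)$ contains $a$ or $b$. So \eqref{QEP} has no solution, a contradiction.

Taking constant maps, we see that all triangles are solvable. Fix $x\in\Omega$ and an open ball $V\ni x$ on which a single cone satisfies \eqref{reg}. If $x\in\co(P(x)\cap V)$, the proof of Lemma \ref{seed} produces \eqref{valley}, and hence \eqref{novalley}. Therefore $P(x)\cap V$ misses a closed half-space $H$ having $x$ on its boundary.

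Suppose that the open set $P(x)$ meets $H$. Then it contains a point $a\in\Int(H)$. For $m\in\oi xa$ close to $x$ we have $f(x,m)>0$, so $f(m,x)<0$, and also $f(m,a)<0$ by continuity. This is again \eqref{novalley}. Thus $P(x)\cap H=\emptyset$ and $x\notin\co(P(x))$.
\end{proof}

\section{Applications}\label{appl}

\subsection{The non-transitive consumer}

Let $\succeq$ be a complete binary relation on $\R^n_+$ with closed graph, and let $\succ$ be its strict part. We call it \emph{monotone} if $y\succeq x$ and $y'-y\in\Int(\R^n_+)$ imply $y'\succ x$. A \emph{best element} of $K$ is a point $x\in K$ with $x\succeq y$ for all $y\in K$. Best elements of compact convex sets exist when $\succ$ is acyclic \cite{Ber,Wal}, and when its upper contour sets are convex \cite{Son}. Both hypotheses can be replaced by one that is also necessary.

\begin{corollary}
A complete, closed and monotone relation on $\R^n_+$ has a best element in every compact convex subset of $\R^n_+$ if and only if it has one in every triangle of $\R^n_+$.
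\end{corollary}
\begin{proof}
Following Shafer \cite{Shafer}, define $f$ by \eqref{rep}, where now $\rho$ is the distance to $\{(x,y):x\succeq y\}$. Then $f$ is continuous and skew-symmetric, and $f(x,y)\geq0$ if and only if $x\succeq y$. Monotonicity gives \eqref{reg} with $\Gamma=\Int(\R^n_+)$. Theorem \ref{main} covers the compact convex subsets of $\Int(\R^n_+)$, and the others are limits of these.
\end{proof}

\subsection{Majority voting}

Consider an odd number of voters with continuous utilities $u_i$ on an open convex set $\Omega\subset\R^n$. A point $x\in K$ is a \emph{weak Condorcet winner} in $K$ if no $y\in K$ is strictly preferred to $x$ by more than half of the voters. Classical conditions on triples, such as Sen's \cite{Sen}, produce a winner by excluding majority cycles. The following condition allows such cycles, and it does not require quasi-concave utilities.

\begin{corollary}
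Assume that all the $u_i$ are strictly increasing along a common non-empty open convex cone. Then every compact convex subset of $\Omega$ has a weak Condorcet winner if and only if every triangle in $\Omega$ has one.
\end{corollary}
\begin{proof}
Let $f(x,y)$ be the median of the numbers $u_i(x)-u_i(y)$. This bifunction is continuous and skew-symmetric, and it is regular by Example \ref{ex-reg}. The set $\ep(f,K)$ consists of the weak Condorcet winners in $K$, so Theorem \ref{main} applies.
\end{proof}

\end{document}
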